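# Exact limits on the convergence of upper probability estimates in interval probabilistic reliability analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a system is available only as a continuous black box model, and that each of its $n$ independent inputs is described by finitely many non-degenerate intervals with probabilities. Joslyn and Kreinovich showed that dense test runs eventually give the exact lower probability of a desirable state, whereas their estimators of the upper probability can fail to converge. We determine how much any method, even an adaptive and randomized one, can achieve. The best probability of converging to the upper probability that can be guaranteed for all continuous models is exactly $1/(1+g_1\cdots g_n)$, where $g_i$ is the least number of intervals whose unions give all intervals of the $i$th input. If the models are restricted by a family of moduli of continuity, the answer is the same unless the family has a common majorant, in which case it is 1. We also find the exact answer, at every accuracy, for every weakly compact convex set of input distributions on a bounded box whose upper probability is submodular.

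*Keywords:* Interval probability; Reliability analysis; Dempster–Shafer theory; Random sets; Consistent estimation; Lower bounds

## 1. Introduction

We consider a technical system whose state $y=f(x)$ is computed from its parameters $x$ by a simulation code. For a pressure vessel, for example, $x$ could describe the geometry and the load, and $y$ the resulting stresses. Experts describe each parameter by several intervals and their probabilities. The probability that $y$ lies in a desirable box $B_0$ is then only confined to an interval $[\underline P,\overline P]$. We want to recover this interval from test runs $\langle x_k,y_k\rangle$.

Joslyn and Kreinovich [10] proved that if $f$ is continuous and the test points are dense, then a natural estimator is eventually equal to $\underline P$. Its counterpart for $\overline P$ can fail when the model touches $B_0$ without entering it. They therefore enlarged $B_0$ by a tolerance $\alpha$, at the price of a bias. They also showed that no prescribed sequence $\alpha_M\to0$ gives convergence for all dense test sequences [10, Theorems 9 and 10].

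This last result concerns one family of estimators. Could we do better by fitting a response surface, by placing new tests where the old ones came close to $B_0$, or by using random choices?

In this paper, we answer this question exactly. If all continuous models are allowed, the best probability of convergence that can be guaranteed is $1/(G+1)$, for a combinatorial parameter $G$ of the experts' intervals. Choosing the tests adaptively does not help. Assumptions on the modulus of continuity either remove the difficulty altogether or leave this number unchanged, and we determine which assumptions do which. We then extend the answer to infinite random intervals and to general submodular upper probabilities.

Work since [10] has developed sampling strategies for evidence theory [9] and has studied Monte-Carlo estimators for general imprecise probabilities [4,16]. The latter papers give sufficient conditions for the consistency of envelopes of sample means, and [4] gives an example where such an estimator is inconsistent. We know of no earlier determination of what the best of all estimators can achieve.

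## 2. Input information, methods and model classes

### 2.1 Input information

Input $i\in\{1,\dots,n\}$ is described by finitely many closed bounded intervals of positive length, with positive probabilities that sum to 1. Choosing one interval for each input gives a box $A_j$, whose mass $p_j$ is the product of the chosen probabilities. Let $p_*:=\min_jp_j$.

Let $X\subset\mathbb R^n$ be a compact box containing all $A_j$. Open sets are taken relative to $X$, and distances are in the maximum norm. Let $B_0\subset\mathbb R^m$ be a non-empty compact box. For a continuous model $f:X\to\mathbb R^m$, put
$$d(x):=\operatorname{dist}(f(x),B_0),\qquad Z:=\{x:d(x)=0\}.$$
By [10, Theorem 1],
$$\underline P=\sum_{j:\,A_j\subseteq Z}p_j,\qquad \overline P=\sum_{j:\,A_j\cap Z\ne\emptyset}p_j. \tag{1}$$

The estimator $\underline P_M$ of [10] is the mass of the boxes that contain no $x_k$, $k\le M$, with $d(x_k)>0$. The estimator $\overline P_{\alpha,M}$ is the mass of the boxes that contain some $x_k$, $k\le M$, with $d(x_k)\le\alpha$.

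### 2.2 Methods

A *method* uses a random seed and the first $M$ test results to produce, by measurable rules, an estimate $\widehat P_M$ and the next test point $x_{M+1}\in X$. For a class $\mathcal F$ of models and an accuracy $\varepsilon\ge0$, let
$$W_\varepsilon(\mathcal F):=\sup_{\text{methods}}\ \inf_{f\in\mathcal F}\ \Pr\nolimits_f\Big(\limsup_{M\to\infty}|\widehat P_M-\overline P|\le\varepsilon\Big).$$
In particular, $W_0(\mathcal F)$ is the best guaranteed probability of convergence.

### 2.3 Model classes

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0. For a non-empty family $\Omega$ of moduli, let $\mathcal F_\Omega$ consist of the models satisfying
$$\|f(x)-f(x')\|\le L\,\omega(\|x-x'\|)\qquad(x,x'\in X)$$
for some constant $L$ and some $\omega\in\Omega$. The method is told neither $L$ nor $\omega$. Every class $\mathcal F_\Omega$ contains all Lipschitz models.

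We call $\Omega$ *bounded* if it has a common majorant, that is, a modulus $\omega_*$ such that every $\omega\in\Omega$ satisfies $\omega(t)=O(\omega_*(t))$ as $t\to0$.

### 2.4 Generating intervals

Let $g_i$ be the least number of closed intervals such that every interval of input $i$ is a union of some of them, and let
$$G:=g_1g_2\cdots g_n.$$
For example, the three intervals $[0,2]$, $[1,3]$, $[0,3]$ have $g_i=2$. The number $G$ has two dual descriptions. The first will give estimators, and the second will give lower bounds.

**PROPOSITION 1.**

(a) *There are $G$ closed boxes $Q_1,\dots,Q_G\subseteq X$ with non-empty interiors such that every $A_j$ is a union of some of them.*

(b) *There are $G$ non-empty open boxes $C_1,\dots,C_G$, each contained in or disjoint from each $A_j$, with the following property. If $v_l$ is the total mass of the $A_j$ that contain one of $C_1,\dots,C_l$, then $0=v_0<v_1<\dots<v_G=1$.*

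### 2.5 Comments

- All proofs are collected in the Appendix.
- Proposition 1 rests on Győri's minimax theorem for intervals [8]. Each $g_i$ can be computed in polynomial time by the algorithm of Franzblau and Kleitman; see [11].
- Every countable family $\{\omega_l\}$ is bounded, by $\sum_l2^{-l}\omega_l/\omega_l(1)$. So the class of all Hölder models, of all exponents, comes from a bounded family.
- The family of all moduli gives all continuous models. It is unbounded, since $\sqrt{\omega_*}$ is never $O(\omega_*)$.

## 3. Basic results

### 3.1 Lower probability

The estimate $\underline P_M$ is eventually exact, but it may be revised many times first. Can a convergent method get by with fewer revisions? In the worst case, it cannot.

**PROPOSITION 2.** *The sequence $\underline P_0,\underline P_1,\dots$ changes its value at most $G$ times. Conversely, suppose that a method converges in probability to $\underline P$ for every Lipschitz model. Then for every $\eta>0$ there are a Lipschitz model and steps $M_0<\dots<M_G$ such that, with probability at least $1-\eta$, we have $|\widehat P_{M_l}-(1-v_l)|<\eta$ for all $l$.*

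### 3.2 Upper probability

For bounded families, it is enough to let the tolerance depend on the test points. Let $h_M$ be the least $h$ such that every point of every $A_j$ is within distance $h$ of some $x_k\in A_j$, $k\le M$. For a dense test sequence, $h_M$ is defined for all large $M$.

**THEOREM 3.** *Let $\Omega$ be bounded by $\omega_*$, let the test points be dense in $X$, and put $\alpha_M:=\sqrt{\omega_*(h_M)}$. Then for every $f\in\mathcal F_\Omega$, we have $\overline P_{\alpha_M,M}=\overline P$ for all sufficiently large $M$.*

What can be done without such a bound? We can still rank the generating boxes by how close their tests have come to $B_0$, that is, by
$$d_{l,M}:=\min\{d(x_k):k\le M,\ x_k\in Q_l\}.$$
Here $\min\emptyset=\infty$, and ties are broken by index. For $r=0,\dots,G$, let $\widehat P^{(r)}_M$ be the total mass of the $A_j$ that contain one of the $r$ boxes $Q_l$ with the smallest $d_{l,M}$. It turns out that guessing $r$ at random is optimal.

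**THEOREM 4.**

(a) *For every continuous model there is an $r\in\{0,\dots,G\}$ such that, for every dense test sequence, $\widehat P^{(r)}_M=\overline P$ for all sufficiently large $M$.*

(b) *Let $\Omega$ be unbounded. For every method there is an $f\in\mathcal F_\Omega$ such that*
$$\liminf_{M\to\infty}\Pr\nolimits_f\big(|\widehat P_M-\overline P|<p_*/2\big)\le\frac1{G+1}.$$

*Consequently,*
$$W_0(\mathcal F_\Omega)=\begin{cases}1,&\Omega\text{ bounded},\\[2pt] \dfrac1{1+g_1\cdots g_n},&\Omega\text{ unbounded}.\end{cases}$$

### 3.3 Comments

- Theorem 3 does not contradict [10, Theorem 10], where the test sequence is chosen after the tolerances. Slowly shrinking thresholds are a standard statistical device; see [3].
- On the classes $\mathcal F_\Omega$, the enlarged-box estimator of [10] therefore suffices. Whenever any method converges on such a class, this estimator does too, with suitable tolerances.
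- The models in part (b) touch $B_0$ without entering its interior, as do the counter-examples for $\overline P$ in [10].
- Hiding a dip where no tests were made is standard in global optimization [15]. Eventually correct decisions between two hypotheses are studied in [7].
- Three further ideas come from computability and inductive inference. They are the "locking" argument of Blum and Blum [2], the link between success probability and teams of estimators [12], and the device of guessing how many of several undecidable questions have a positive answer [1].

## 4. Advanced results

We now allow other kinds of input information, and every accuracy $\varepsilon$.

### 4.1 General sets of input distributions

Let $X$ be any compact box with non-empty interior. Let $\mathcal M$ be a non-empty, convex, weakly compact set of probability measures on $X$. For Borel sets $S$, put $c(S):=\sup_{P\in\mathcal M}P(S)$. The quantity to be estimated is now $\overline P:=c(Z)$. We call $c$ *submodular* if
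$$c(K\cup K')+c(K\cap K')\le c(K)+c(K')$$
for all compact $K,K'$.

How much upper probability can be hidden from the tests inside an open set $U$? For a finite measure $\rho$, put
$$e_\rho(U):=\sup\{c(K):K\subseteq U\text{ compact},\ \rho(K)=0\},\qquad e(U):=\inf_\rho e_\rho(U).$$
We call $e(U)$ the *thickness* of $U$. An *$\varepsilon$-chain* is a sequence of open sets $U_0\subseteq\dots\subseteq U_q$ with
$$e(U_l)-e(U_{l-1})>2\varepsilon\qquad(l=1,\dots,q).$$
Let $\nu(\varepsilon)$ be the supremum of the number $q+1$ of sets in an $\varepsilon$-chain. We set $1/\infty=0$.

**THEOREM 5.** *Let $\varepsilon\ge0$.*

(a) *If $\Omega$ is bounded, then $W_\varepsilon(\mathcal F_\Omega)=1$.*

(b) *If $\Omega$ is unbounded, then $W_\varepsilon(\mathcal F_\Omega)\le1/\nu(\varepsilon)$.*

(c) *If $c$ is submodular, or if $\nu(\varepsilon)=1$, then equality holds in (b). It is attained, for all continuous models, with independent test points from one distribution that depends only on $\mathcal M$.*

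The following consequence does not need submodularity.

**COROLLARY 6.** *Let $\Omega$ be unbounded. The least limiting error that a method can guarantee with probability 1 on $\mathcal F_\Omega$ is $e(X)/2$. No smaller error can be guaranteed with probability above $1/2$. In particular, an almost surely convergent method exists if and only if all members of $\mathcal M$ are absolutely continuous with respect to one finite measure.*

### 4.2 Random boxes

Let $A\subseteq X$ be any random non-empty closed box. It may take infinitely many values, its sides may be dependent, and some of them may be single points. Let $\mathcal M$ consist of the probability measures $P$ such that $P(U)\le\Pr(A\cap U\neq\emptyset)$ for all open $U$.

**PROPOSITION 7.** *This set $\mathcal M$ is non-empty, convex and weakly compact. For compact $K$, we have $c(K)=\Pr(A\cap K\ne\emptyset)$, and $c$ is submodular. The thickness is*
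$$e(U)=\Pr(A\text{ meets }U\text{ and }A\text{ is not a single point}).$$

### 4.3 Comments

- For the input information of Section 2, $c(Z)$ agrees with (1).
- Let a precise distribution be replaced, with probability $\theta$, by total ignorance ($A=X$). For continuous models, $W_\varepsilon=1/2$ if $\varepsilon<\theta/2$, and $W_\varepsilon=1$ otherwise.
- Let $A=[u,u+1]$, with $u$ uniform on $[0,1]$. For continuous models, $W_\varepsilon=1/\lceil1/(2\varepsilon)\rceil$ if $\varepsilon>0$, and $W_0=0$.
- Our $e$ is a form of the thickness (*épaisseur*) of a capacity. Thickness and its relation to dominating measures go back to Dellacherie, Feyel and Mokobodzki [5,6]. The minimax step in Lemma 11 follows the idea of Rainwater's lemma [13]. We prove the facts that we need, and claim novelty only for their consequences for estimation.
- Submodularity cannot be dropped from Theorem 5(c). On $X=[0,5]$, let $\mathcal M$ be the convex hull of two kinds of measures. The first kind puts $1/2$ at the point 0 and $1/2$ on $[2,3]\cup[4,5]$. The second puts $1/2$ at the point 1 and $1/4$ on each of $[2,3]$ and $[4,5]$. Then $e$ takes only the values $0$ and $1/2$, so $\nu(0)=2$. However, every model on $[2,5]$ extends piecewise linearly to one with $f(0)\notin B_0$ and $f(1)\in B_0$. For this extension, $4\overline P-2$ counts how many of the two intervals meet $Z$. So Theorem 4 gives $W_0\le1/3$ for continuous models.

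## 5. Consequences for large numbers of inputs

We return to the input information of Section 2. In [10], a facility with about 100 inputs is given as an example. With two distinct intervals per input, the best guaranteed probability of convergence over all continuous models is $1/(2^{100}+1)$.

Does it help to ask only for a fixed accuracy $\varepsilon>0$? Put $\kappa:=\lceil1/(2\varepsilon)\rceil$. Without running the code at all, we can report a random one of the numbers $\varepsilon,3\varepsilon,\dots,(2\kappa-1)\varepsilon$. This is accurate with probability at least $1/\kappa$. When there are many inputs, unlimited testing gives no better guarantee.

**PROPOSITION 8.** *Let $\Omega$ be unbounded. Suppose that every input has at least two distinct intervals, and that every interval has probability at least $p>0$. If*
$$(\kappa-1)\big(2\varepsilon+(1-p)^n\big)\le1,$$
*which holds for all sufficiently large $n$, then $W_\varepsilon(\mathcal F_\Omega)=1/\kappa$.*

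For two equally probable intervals per input and $\varepsilon=0.05$, the condition already holds when $n\ge7$.

## Appendix: Proofs

**PROPOSITION 1.** Győri's theorem [8; 11, §1] concerns a family of intervals in a finite linearly ordered set. It states that the least number of intervals generating the family by unions equals the greatest length of a sequence of members each of which contains an element lying in no earlier member.

Fix an input $i$. Apply the theorem to the ordered set of open gaps between consecutive endpoints, viewing each interval as the set of gaps that it contains. Let $g$ be the common value. Taking closures of the generators gives $g$ real generating intervals of positive length, so $g_i\le g$. Each member of the sequence needs a new real generator, so $g\le g_i$. The products of these generators, over all inputs, prove (a).

Reversing the sequence gives intervals $I^{(i)}_a$ and gaps $C^{(i)}_a$, $a=1,\dots,g_i$, such that
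$$C^{(i)}_a\subset I^{(i)}_a,\qquad C^{(i)}_b\cap I^{(i)}_a=\emptyset\quad(b<a). \tag{2}$$
Every interval of input $i$ contains one of these gaps, since otherwise it could be appended to make a longer sequence.

List the products $\prod_iC^{(i)}_{a_i}$ in lexicographic order as $C_1,\dots,C_G$. Each is contained in or disjoint from each $A_j$. Every $A_j$ contains one of them, so $v_G=1$. By (2), the box $\prod_iI^{(i)}_{a_i}$ contains $\prod_iC^{(i)}_{a_i}$ and misses all earlier products. Hence
$$v_l-v_{l-1}\ge p_*. \tag{3}$$
∎

**PROPOSITION 2.** The value $\underline P_M$ is determined by the set of those $Q_l$ that contain a test with $d(x_k)>0$. This set can grow at most $G$ times.

For the converse, and in Lemma 9, we identify a function $d:X\to[0,1]$ with the model $f=\overline y_0+d\cdot(1,\dots,1)$, where $\overline y_0$ is the upper corner of $B_0$. The distance from this model to $B_0$ is indeed $d$. Running a method twice with the same seed gives the following fact.

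(∗) If $d$ and $d'$ agree outside a Borel set $E$, then the probabilities under $d$ and $d'$ of any event concerning the first $M$ steps differ by at most $\sum_{k\le M}\Pr_d(x_k\in E)$.

Put $\delta:=\eta/(G+1)^2$ and $d_0:=0$. Suppose that $d_l$ is Lipschitz, vanishes outside $C_1\cup\dots\cup C_l$, and is positive somewhere in each of these boxes. Its lower probability is $1-v_l$. Choose a step $M_l$, later than the previous ones, at which an error of $\eta$ or more has probability below $\delta$.

A finite measure has only countably many atoms. So, if $l<G$, some ball $E\subset C_{l+1}$ has $\sum_{k\le M_l}\Pr_{d_l}(x_k\in E)<\delta$. Obtain $d_{l+1}$ by adding a Lipschitz bump inside $E$.

By (∗), under $d_G$ the probability of such an error at each step $M_l$ is at most $(G+1)\delta$. Summing over $l$ gives at most $\eta$. ∎

**THEOREM 3.** Each $A_j$ has non-empty interior, so the test points are dense in it. Hence $h_M\to0$ and $\alpha_M\to0$.

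If $A_j$ misses $Z$, then $\min_{A_j}d>0$, and $A_j$ is eventually not counted. If $A_j$ meets $Z$, then it contains a test point with $d(x_k)\le L\omega(h_M)=O(\alpha_M^2)$, so it is eventually always counted. ∎

The lower bounds for $\overline P$ come from a single construction. Call a non-empty family $\mathcal U$ of non-empty open sets *shrinkable* if, for every $U\in\mathcal U$, every finite measure $\mu$ and every $\eta>0$, some $V\in\mathcal U$ has $\overline V\subseteq U$ and $\mu(V)<\eta$. A *limit set* of $\mathcal U$ is an intersection $\bigcap_rV_r$ with $V_r\in\mathcal U$ and $\overline{V}_{r+1}\subseteq V_r$. It is non-empty and compact.

**LEMMA 9.** *Let $\Omega$ be unbounded, let $\mathcal U_1,\dots,\mathcal U_q$ be shrinkable, let $T_0,\dots,T_q$ be disjoint intervals, and let $\rho$ be a finite measure. For every method there are $a\in\{0,\dots,q\}$ and $f\in\mathcal F_\Omega$ such that:*

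- *$Z=K_1\cup\dots\cup K_a$, where $K_l$ is a limit set of $\mathcal U_l$;*
- *$\rho(Z)=0$;*
- *$\liminf_M\Pr_f(\widehat P_M\in T_a)\le1/(q+1)$.*

*Proof.* We use the following terms.

- A *position of rank $a$* is a tuple $(d,V_1,\dots,V_a)$, where $d:X\to(0,1]$ is Lipschitz and $V_l\in\mathcal U_l$. Its *free region* is $\bigcup_lV_l$, which is empty if $a=0$.
- A *variant* of this position is a Lipschitz function $d'$ with $0<d'\le d$ that equals $d$ outside the free region.
- An *extension* is a position $(d',V'_1,\dots,V'_a)$ in which $d'$ is a variant and $V'_l\subseteq V_l$. Extension is transitive.
- The position is *locked* if there is an $M_0$ such that $\Pr_{d'}(\widehat P_M\in T_a)>1/(q+1)$ for all $M\ge M_0$ and all variants $d'$.

*1. Some position has no locked extension.* Suppose otherwise. Start with any position of rank $q$ and pass to a locked extension. Delete its last open set, pass to a locked extension of the result, and continue down to rank 0. The final function is a variant of all $q+1$ locked positions. For this function and large $M$, each of the $q+1$ disjoint events $\widehat P_M\in T_a$ has probability above $1/(q+1)$. This is impossible.

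Fix a position $\sigma$, of rank $a$, with no locked extension.

*2. A tree of extensions.* We attach an extension of $\sigma$ to every finite sequence $s_1<\dots<s_r$ of positive integers. Sequences of length 1 get $\sigma$ itself.

Suppose that $(s_1,\dots,s_r)$ has received $(d,V_1,\dots,V_a)$. This position is not locked, so there are $M\ge s_r$ and a variant $d'$ with
$$\Pr\nolimits_{d'}(\widehat P_M\in T_a)\le1/(q+1). \tag{4}$$
Let $\mu(E):=\rho(E)+\sum_{k\le M}\Pr_{d'}(x_k\in E)$. Shrinking twice, choose $V'_l,V''_l\in\mathcal U_l$ such that
$$\overline{V''_l}\subseteq V'_l\subseteq V_l,\qquad \mu\Big(\bigcup_lV'_l\Big)<1/s_r. \tag{5}$$
Let $\psi:X\to[0,1]$ be Lipschitz, equal to 1 on $\bigcup_lV''_l$ and to 0 outside $\bigcup_lV'_l$. For every $s>s_r$, attach to $(s_1,\dots,s_r,s)$ the position
$$\big(d'\cdot(1-\psi+4^{-s}\psi),\ V''_1,\dots,V''_a\big).$$

The new function is at most $4^{-s}$ on its free region. The Lipschitz constant of its difference from $d$ has a bound independent of $s$. Only finitely many increasing sequences end with a given integer $u$. We can therefore choose numbers $t_1>t_2>\dots\to0$ such that this Lipschitz constant is at most $4^{-u}/t_u$ whenever $s_r=u$.

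*3. Choice of a branch.* Some $\omega\in\Omega$ satisfies $\omega(t_u)\ge2^{-u}$ for infinitely many $u$. To see this, suppose otherwise, and consider the modulus
$$\omega_*(t):=\sum_{u\ge1}2^{-u}\min(1,t/t_{u+1}).$$
For each $\omega\in\Omega$, all large $u$, and $t_{u+1}\le t\le t_u$, we would have $\omega(t)<2^{-u}\le\omega_*(t)$. Then $\Omega$ would be bounded.

Fix such an $\omega$, and list the corresponding integers $u$ as $s_1<s_2<\cdots$. Let $d_r$ and $F_r$ be the function and the free region attached to $(s_1,\dots,s_r)$. The functions $d_r$ decrease to a limit $d_\infty\ge0$, which is our model.

*4. Verification.* For $r\ge2$, the difference $\Delta_r:=d_r-d_{r+1}$ takes values in $[0,4^{-s_r}]$. So, if $\|x-x'\|=t$,
$$|\Delta_r(x)-\Delta_r(x')|\le4^{-s_r}\min(1,t/t_{s_r})\le2^{-s_r}\omega(t).$$
The last step uses $\omega(t)\ge\omega(t_{s_r})\min(1,t/t_{s_r})$, which follows from concavity and monotonicity. Since $d_2$ is Lipschitz, $d_\infty=d_2-\sum_{r\ge2}\Delta_r$ belongs to $\mathcal F_\Omega$.

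For $r\ge2$, we have $d_\infty=d_r>0$ outside $F_r$ and $d_\infty\le4^{-s_r}$ on $F_r$. Thus $Z=\bigcap_rF_r$. Each of the $a$ sequences of open sets is decreasing, so this intersection is the union of their limit sets. By (5), $\rho(Z)=0$.

Finally, $d_\infty$ agrees with the variant $d'$ of stage $r$ outside that stage's set $\bigcup_lV'_l$. By (4), (5) and (∗), some $M\ge s_r$ satisfies
$$\Pr\nolimits_{d_\infty}(\widehat P_M\in T_a)\le\frac1{q+1}+\frac1{s_r}.$$
Let $r\to\infty$. ∎

**THEOREM 4.** (a) By density and continuity, $d_{l,M}\to\min_{Q_l}d$. This limit is zero exactly when $Q_l$ meets $Z$. Let $r$ be the number of such boxes. For large $M$, they are exactly the $r$ boxes selected. A box $A_j$ meets $Z$ if and only if it contains one of them, so $\widehat P^{(r)}_M=\overline P$.

(b) The family $\mathcal U_l$ of all non-empty open subsets of $C_l$ is shrinkable: take a small ball around a point that is not an atom of $\mu$. By (3), the intervals $T_l:=(v_l-p_*/2,\,v_l+p_*/2)$, $l=0,\dots,G$, are disjoint. Apply Lemma 9 with $q=G$ and $\rho=0$. The resulting model has $\overline P=v_a$, which proves (b).

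By Fatou's lemma, the probability of convergence for this model is at most $1/(G+1)$. Choosing $r$ uniformly in (a) attains this value. The bounded case is Theorem 3. ∎

For the setting of Section 4, we first record that
$$c(K_r)\downarrow c(K)\quad\text{whenever compact sets }K_r\downarrow K. \tag{6}$$
Indeed, choose $P_r\in\mathcal M$ with $P_r(K_r)\ge c(K_r)-1/r$, and let $P$ be a weak limit point. By the portmanteau theorem, $P(K_s)\ge\lim_rc(K_r)$ for every $s$. Hence the same holds for $P(K)$.

**LEMMA 10.** *There is a probability measure $\rho$ with support $X$ such that $e_\rho(U)=e(U)$ for every open $U$.*

*Proof.* Take a countable base of open sets that is closed under finite unions. For each member $V$, choose a sequence of measures approaching the infimum that defines $e(V)$. Let $\rho$ be a probability measure that dominates all these measures and Lebesgue measure on $X$. Then $e_\rho(V)=e(V)$ on the base.

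Any compact $\rho$-null set $K\subseteq U$ lies in a member $V\subseteq U$ of the base. So $c(K)\le e_\rho(V)=e(V)\le e(U)$. ∎

Fix this $\rho$. Write $P=P^{\rm ac}+P^{\rm s}$ for the Lebesgue decomposition with respect to $\rho$. By inner regularity, $e(U)=\sup_{P\in\mathcal M}P^{\rm s}(U)$. For a given model and open $U$, put
$$\Phi(U):=\sup_{P\in\mathcal M}\big[P^{\rm ac}(Z)+P^{\rm s}(U)\big].$$

**LEMMA 11.** *If $c$ is submodular and $U\subseteq U'$ are open, then $\Phi(U')-\Phi(U)\le e(U')-e(U)$.*

*Proof.* Submodularity extends to Borel sets $S,S'$. Indeed, given $P,P'\in\mathcal M$, approximating $S$ and $S'$ from inside by compact sets in the measure $P+P'$ gives $P(S\cup S')+P'(S\cap S')\le c(S)+c(S')$.

For a finite measure $\lambda$, let $P^\lambda$ be the part of $P$ that is absolutely continuous with respect to $\lambda$. Put $c_\lambda(S):=\sup_{P\in\mathcal M}P^\lambda(S)$. We claim that
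$$c_\lambda(S)=\min\{c(S\setminus D):\lambda(D)=0\}. \tag{7}$$
Clearly $c_\lambda(S)\le c(S\setminus D)$ for every null set $D$. For the converse, fix $r\ge1$. For continuous $\gamma:X\to[0,1]$, consider
$$J(P,\gamma):=\int\gamma\,dP+2^r\int_S(1-\gamma)\,d\lambda.$$
Given $P$, remove from $S$ a $\lambda$-null set carrying $P-P^\lambda$, and let $\gamma$ approximate the indicator of the remainder in $L^1(P+\lambda)$. This shows that $\inf_\gamma J(P,\gamma)\le c_\lambda(S)$.

The function $J$ is affine and continuous in each argument, both domains are convex, and $\mathcal M$ is compact. Under these conditions Sion's minimax theorem [14] gives $\inf_\gamma\sup_PJ=\sup_P\inf_\gamma J$. So some $\gamma_r$ satisfies $J(P,\gamma_r)\le c_\lambda(S)+1/r$ for all $P\in\mathcal M$.

In particular, $\int_S(1-\gamma_r)\,d\lambda\le2^{1-r}$, so $\gamma_r\to1$ on $S$ outside a $\lambda$-null set $D$. By Fatou's lemma, $P(S\setminus D)\le c_\lambda(S)$ for all $P\in\mathcal M$. This proves (7).

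Given $S$ and $S'$, remove from both the union of their two null sets in (7), and apply the submodularity of $c$. We obtain
$$c_\lambda(S\cup S')+c_\lambda(S\cap S')\le c_\lambda(S)+c_\lambda(S'). \tag{8}$$

Now take $P_1,P_2\in\mathcal M$ and a $\rho$-null Borel set $D$ carrying $P_1^{\rm s}$ and $P_2^{\rm s}$. Put
$$\lambda:=\rho+P_1^{\rm s}+P_2^{\rm s},\qquad S:=(Z\setminus D)\cup(U\cap D),\qquad S':=U'\cap D.$$
Outside $D$ we have $\lambda=\rho$, and on $D$ every $P\in\mathcal M$ equals $P^{\rm s}$. Therefore $c_\lambda(S)\le\Phi(U)$ and $c_\lambda(S')\le e(U')$. Both $P_1$ and $P_2$ are absolutely continuous with respect to $\lambda$, so
$$c_\lambda(S\cup S')\ge P_1^{\rm ac}(Z)+P_1^{\rm s}(U'),\qquad c_\lambda(S\cap S')\ge P_2^{\rm s}(U).$$
Substituting in (8) and taking suprema over $P_1,P_2$ gives $\Phi(U')+e(U)\le\Phi(U)+e(U')$. ∎

**THEOREM 5.** In this proof, $h_M:=\max_{x\in X}\min_{k\le M}\|x-x_k\|$.

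(a) Use any dense test sequence. Let $K_M$ be the union of the closed balls of radius $h_M$ around those $x_k$, $k\le M$, for which $d(x_k)\le\sqrt{\omega_*(h_M)}$. As in Theorem 3, $Z\subseteq K_M$ for large $M$. By uniform continuity, for each $\alpha>0$ we eventually have $K_M\subseteq\{d\le\alpha\}$. So $c(K_M)\to c(Z)$ by (6).

(b) Take an $\varepsilon$-chain $U_0,\dots,U_q$. We may assume that $U_0=\emptyset$. Put $w_l:=e(U_l)$, and choose $\eta>0$ such that $w_l-w_{l-1}>2\varepsilon+3\eta$ for all $l\ge1$. For $l\ge1$, let
$$\mathcal U_l:=\{V\subseteq U_l\text{ open}:e(V)>w_l-\eta\}.$$

This family is shrinkable. Indeed, given $V\in\mathcal U_l$ and $\mu$, we have $e_{\rho+\mu}(V)\ge e(V)$. So some compact $K\subseteq V$ is null for both $\rho$ and $\mu$ and has $c(K)>w_l-\eta$. By Lemma 10, all sufficiently small neighborhoods of $K$ belong to $\mathcal U_l$, and their $\mu$-measures tend to zero.

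Apply Lemma 9 with the disjoint intervals $T_l:=[w_l-\varepsilon-2\eta,\ w_l+\varepsilon+\eta]$. The resulting set $Z$ is a compact $\rho$-null subset of $U_a$, so $c(Z)\le w_a$. Also $c(Z)\ge w_a-\eta$. This is trivial if $a=0$, and otherwise follows from (6) applied to the limit set $K_a$.

Thus a limiting error of at most $\varepsilon$ forces $\widehat P_M\in T_a$ for all large $M$. By Lemma 9 and Fatou's lemma, this has probability at most $1/(q+1)$.

(c) We may assume that $\nu:=\nu(\varepsilon)$ is finite. Draw the test points independently from $\rho$. Then $h_M\to0$ almost surely. We construct $\nu$ estimators such that, for every continuous model, one of them almost surely has limiting error at most $\varepsilon$. A uniform choice among them then attains $1/\nu$.

*1. Heights.* Let $H(U)\in\{1,\dots,\nu\}$ be the greatest number of sets in an $\varepsilon$-chain inside $U$. It is non-decreasing in $U$. We claim that
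$$U\subseteq U',\quad H(U)=H(U')\quad\Longrightarrow\quad\Phi(U')\le\Phi(U)+2\varepsilon. \tag{9}$$
Indeed, $e(U')-e(U)\le2\varepsilon$, since otherwise $U'$ could be appended to a longest chain inside $U$. For submodular $c$, Lemma 11 gives (9). If instead $\nu=1$, then $\Phi(U')-\Phi(U)\le e(X)\le2\varepsilon$ directly.

*2. Estimating $\Phi$.* Let $\varphi_1,\varphi_2,\dots$ be bounded functions that are dense in $L^1(\rho)$. Inserting zero functions if necessary, assume that $|\varphi_l|\le l^{1/4}$. The averages
$$b_{l,M}:=\frac1M\sum_{k\le M}1_Z(x_k)\varphi_l(x_k)$$
are known from the tests. By Hoeffding's inequality, the quantity $\xi_M:=\max_{l\le M}|b_{l,M}-\int_Z\varphi_l\,d\rho|$ exceeds $\eta$ with probability at most $2M\exp(-\eta^2\sqrt M/2)$. So $\xi_M\to0$ almost surely. Define
$$\Phi_M(U):=\max_{l\le M}\ \sup_{P\in\mathcal M}\Big[b_{l,M}+P^{\rm s}(U)-\Big\|\frac{dP^{\rm ac}}{d\rho}-\varphi_l\Big\|_{L^1(\rho)}\Big].$$
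Then, almost surely,
$$\Phi_M(U)\le\Phi(U)+\xi_M\ \text{ for all open }U,\qquad\liminf_M\ \inf_{U\supseteq Z}\Phi_M(U)\ge c(Z). \tag{10}$$
The first inequality holds because $\int_Z\varphi_l\,d\rho$ exceeds $P^{\rm ac}(Z)$ by at most the subtracted norm. For the second, fix $P$ with $P(Z)$ close to $c(Z)$, and then fix $\varphi_l$ close to $dP^{\rm ac}/d\rho$.

*3. The estimators.* For $t\ge0$, let $U_M(t)$ be the union of the open balls of radius $2h_M$ around those $x_k$, $k\le M$, for which $d(x_k)\le t$. For fixed $M$, these are finitely many nested sets. Estimator $r\in\{1,\dots,\nu\}$ selects the largest of them that has height $r$, say $U$, and reports $\Phi_M(U)-\varepsilon$. If there is no such set, it reports 0.

These rules are measurable. By inner regularity, $H(U)$ and each $P^{\rm s}(U)$ are lower semicontinuous in the centers and radius of the balls, and suprema preserve lower semicontinuity.

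*4. One estimator is accurate.* The integer $H(\{d<\alpha\})$ is monotone in $\alpha$, so it has a constant value $r$ for all small $\alpha>0$. Fix such an $\alpha$. By uniform continuity, for large $M$,
$$Z\subseteq\{d<\alpha/4\}\subseteq U_M(\alpha/2)\subseteq\{d<\alpha\}.$$
So $U_M(\alpha/2)$ has height $r$, and estimator $r$ selects a set $U$ containing it. By (9),
$$\Phi(U)\le\Phi(U_M(\alpha/2))+2\varepsilon\le c(\{d\le\alpha\})+2\varepsilon.$$
Apply (10), and then let $\alpha\to0$ using (6). Almost surely, all limit points of the selected values $\Phi_M(U)$ lie in $[c(Z),\,c(Z)+2\varepsilon]$. Hence the limiting error of estimator $r$ is at most $\varepsilon$. ∎

**COROLLARY 6.** We have $\nu(\varepsilon)=1$ exactly when $e(X)\le2\varepsilon$, and otherwise $\nu(\varepsilon)\ge2$. The first two statements follow from Theorem 5(b,c). By Lemma 10, $e(X)=0$ if and only if one finite measure dominates $\mathcal M$. ∎

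**PROPOSITION 7.** The set $\mathcal M$ is convex. It is weakly closed by the portmanteau theorem, and hence compact.

Let $K$ be compact. Shrinking open neighborhoods to $K$ gives $c(K)\le\Pr(A\cap K\ne\emptyset)$. For equality, select the lexicographically least point of $A\cap K$, or of $A$ if this intersection is empty. The law of the selected point belongs to $\mathcal M$ and attains the bound. The indicator of $A\cap K\ne\emptyset$ is submodular in $K$, and so is its expectation.

To bound the thickness from above, use the measure $\mu(E):=\Pr(A\text{ is a single point of }E)$. Single-point boxes contribute nothing to $c(K)$ when $\mu(K)=0$.

To bound it from below, take any finite measure $\mu$. For each coordinate, choose a countable dense set of values whose coordinate hyperplanes are $\mu$-null. Let $D$ be the union of all these hyperplanes. A box that meets $U$ and is not a point contains a coordinate segment inside $U$, so it meets $U\cap D$. The set $U\cap D$ is an increasing union of compact $\mu$-null sets. Hence $e_\mu(U)$ is at least the stated probability. ∎

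**PROPOSITION 8.** We use the notation of (2). Let $w^{(i)}_a$ be the probability of the intervals of input $i$ that contain $C^{(i)}_a$ but no earlier gap of the sequence. By (2), each $w^{(i)}_a\ge p$. Since $g_i\ge2$, each $w^{(i)}_a\le1-p$.

The lexicographically first $C_l$ inside a box $A_j$ is obtained by taking the first available gap in each coordinate. So every step $v_l-v_{l-1}$ has the form $\prod_iw^{(i)}_{a_i}$, and is at most $\delta:=(1-p)^n$.

By Proposition 7, $e(C_1\cup\dots\cup C_l)=v_l$. Start from $v_0=0$, and repeatedly move to the first $v_l$ that exceeds the current value by more than $2\varepsilon$. Each move adds at most $2\varepsilon+\delta$. Since $v_G=1$ and $(\kappa-1)(2\varepsilon+\delta)\le1$, at least $\kappa-1$ moves are possible. Hence $\nu(\varepsilon)\ge\kappa$, and Theorem 5(b) gives $W_\varepsilon\le1/\kappa$. The random guess of Section 5 attains this value. ∎
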